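# Deconvolution Density Estimation with an Unknown Bell-Shaped Error Distribution

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In deconvolution one observes

$$Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n,$$

where all the $X_j$ and $\varepsilon_j$ are independent, the $X_j$ have density $f$, and the errors $\varepsilon_j$ have law $g$. The aim is to estimate $f$. Most of the theory takes $g$ as known (Carroll and Hall (1988), Fan (1991)) or estimates it from a second sample (Neumann (1997), Johannes (2009)).

Meister (2004) asked what can be done with one sample if one only knows that $f\in\mathcal F$ and $g\in\mathcal G$. He showed that, for the usual smoothness classes $\mathcal F$, two candidates for $g$ already rule out consistency. Under a two-sided bound on the Fourier transform of $f$, however, he could test a Laplace against a normal error. His mean integrated squared error (MISE) had the order $(\ln n)^{-3/2}$, as for a known normal error.

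Later univariate results mostly keep $g$ in a parametric family; see Matias (2002), Butucea and Matias (2005), Meister (2006), Butucea, Matias and Pouet (2008) and Schwarz and Van Bellegem (2010). Meister (2007) treats compactly supported $f$ when the Fourier transform of $g$ is known on an interval. Delaigle and Hall (2016) allow nonparametric symmetric errors, but their condition on $f$ excludes symmetric densities. Gassiat, Le Corff and Lehéricy (2022) need a signal with at least two dependent coordinates.

We replace the list of candidates by a shape assumption: the error is *bell-shaped*. This infinite-dimensional class contains the normal, Laplace, logistic, Student, Gumbel, gamma and stable laws. It requires neither symmetry nor moments.

In section 2 we show that it identifies every compactly supported density up to translation. In section 3 we consider centred densities with bounded support and sharp edges of known order $\beta\in[1,5/2)$. For them, one estimator, which uses no further information about the error, has the following properties.

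- For ordinary smooth errors, its MISE decays polynomially and the exponent is minimax. If the zeros of the Fourier transform of $f$ lie within an explicit angle of the real axis, this is the exponent for known errors. Beyond that angle it is strictly smaller.
- For supersmooth errors of order at most one, such as logistic or Student errors, it attains the minimax rate for known errors.
- For supersmooth errors of order between one and two, it attains a new minimax rate, which is $(\ln n)^{-9/4}$ when the order and $\beta$ both equal two.

We rely on the description of bell-shaped functions by Kwaśnicki (2020) and Kwaśnicki and Simon (2022). Identification through zeros of entire functions occurs in Gassiat, Le Corff and Lehéricy (2022), and analytic continuation under compact support occurs in Meister (2007). Our main tool joins the logarithmic derivatives of the signal and error transforms, taken on complementary sectors, into one almost entire function. All proofs are in section 4.

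## 2 Overlapping under bell-shaped errors

We write $\psi_f(t)=\int e^{its}f(s)\,ds$, and likewise for laws. Complex numbers are written $z=x+iy$, and $\mathbb H=\{x>0\}$. Positive constants $c,C$ may change from line to line.

A law $g$ is **bell-shaped** (in the weak sense) if, for every normal density $\varphi$ and every $k\ge0$, the $k$-th derivative of $g*\varphi$ changes sign exactly $k$ times. For smooth densities, the convolution with $\varphi$ can be omitted.

Let $\mathcal B$ be the set of laws $g$ for which there is a holomorphic function $\Psi_g$ on $\mathbb H$ with

$$\psi_g(t)=e^{-\Psi_g(t)}\quad(t>0),\qquad \Psi_g(0+)=0,\qquad \operatorname{Re}\big(\Psi_g(z)/z\big)\ge0 .$$

Every bell-shaped law belongs to $\mathcal B$ (Kwaśnicki and Simon (2022), Theorem 1.3 and the remarks after Corollary 2.1). The set $\mathcal B$ is closed under convolution and affine maps. Our positive results hold for $\mathcal B$, and our lower bounds use only bell-shaped laws. The following facts are standard.

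**Lemma 1** *(a) If $g\in\mathcal B$, $t>0$ and $z\in\mathbb H$, then*

$$\Big|\Psi_g(z)-iz\,\frac{\operatorname{Im}\Psi_g(t)}{t}\Big|\le \operatorname{Re}\Psi_g(t)\,\Big(1+\frac{|z|}t\Big)^2\,\frac{|z|}{x},\tag{2.1}$$

$$|\Psi_g^{(k)}(z)|\le C\,|\Psi_g(1)|\,(1+|z|)^3x^{-k-1},\qquad k=0,1,2.\tag{2.2}$$

*(b) Let $\Psi$ be holomorphic on $\mathbb H$, with $\Psi(0+)=0$, $\Psi'$ bounded near $0$ and $\operatorname{Re}\Psi'\ge0$. Then $\Psi=\Psi_g$ for a bell-shaped law $g$.*

Meister (2004) calls $\mathcal F$ and $\mathcal G$ *overlapping* if $f*g=\tilde f*\tilde g$ for some $f\ne\tilde f$ in $\mathcal F$ and $g,\tilde g\in\mathcal G$.

**Theorem 1** *Let the densities $f,\tilde f$ have finite exponential moments of all orders, and let $f*g=\tilde f*\tilde g$ with $g,\tilde g\in\mathcal B$. Then one of $f,\tilde f$ is the convolution of the other with a possibly degenerate normal law. In particular, the compactly supported densities with mean zero do not overlap with $\mathcal B$.*

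Exponential tails would not suffice, because two Laplace densities can exchange the roles of signal and error.

Finitely many of the sign conditions would not suffice either. Let $\varphi$ be a normal density, and let $k$ be uniform on $[-\tau,\tau]$. The derivatives of $\varphi$ have simple zeros. Hence, for small $\tau$, the density $k*\varphi$ satisfies any given finite number of the conditions. But $f*(k*\varphi)=(f*k)*\varphi$.

## 3 Uniformly robust estimation and minimax rates

Fix $1\le\beta<5/2$, $C_1,C_2>0$ and $0<\vartheta<\pi/2$. Let $\mathcal F$ consist of the densities with mean zero whose support has unknown end points $-1\le a<b\le1$, and which satisfy:

- **(F1)** $|\psi_f(t)|\le C_2|t|^{-\beta}$ for real $t\neq0$.
- **(F2)** $\int_a^{a+s}f\ge C_1s^\beta$ and $\int_{b-s}^bf\ge C_1s^\beta$ for $0<s\le1$.
- **(F3)** Every zero of $\psi_f$ in $\mathbb H$ has $|\arg z|\le\vartheta$.

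For $\beta=2$, (F1) is the upper bound in Meister's class, and (F2) takes the place of his lower bound. Examples are the triangular and Epanechnikov densities. For $\beta=1$ and suitable constants, (F1) and (F2) hold for every density of bounded variation with positive limits at the ends of its support.

Condition (F3) only names a parameter, by part (b) of the next lemma.

**Lemma 2** *Let $f$ satisfy (F1) and (F2), and put $u(z)=(1-iz)^\beta e^{-iaz}\psi_f(z)$ for $y\ge0$. The following hold uniformly in $f$.*

*(a) $|u|\le C$, $|u'|\le C/y$, and $\max_{[r,2r]}|u|\ge c$ for all $r>0$.*

*(b) Condition (F3) holds for some $\vartheta<\pi/2$ depending only on $\beta,C_1,C_2$.*

*(c) Under (F3), for each $\vartheta_1\in(\vartheta,\pi/2)$ we have $|u|\ge c$ on $\{\vartheta_1\le\arg z\le\pi-\vartheta_1\}$.*

We select the error law and the density together. Let $(\hat f_n,\hat g_n)$ minimize

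$$\max_{t\in\{k/n^3:\ 1\le k\le n^4\}}\Big|\frac1n\sum_{j=1}^ne^{itY_j}-\psi_f(t)\psi_g(t)\Big|\tag{3.1}$$

to within $1/n$, over $f\in\mathcal F$ and $g\in\mathcal B$ with $|\Psi_g(1)|\le\ln n$. A measurable choice exists, since the candidate vectors in $\mathbb C^{n^4}$ have a countable dense subset. The estimator uses $\mathcal F$, but not the type or order of smoothness of the error. We make no claim about its computational cost.

For $\alpha>0$ and $0<\gamma\le2$, define

$$\mathcal G^{\rm os}_\alpha=\{g\in\mathcal B:\ |\Psi_g(1)|\le A,\ |\psi_g(t)|\ge A^{-1}(1+|t|)^{-\alpha}\ \ \forall t\},$$

$$\mathcal G^{\rm ss}_\gamma=\{g\in\mathcal B:\ |\Psi_g(1)|\le A,\ |\psi_g(t)|\ge e^{-A(1+|t|^\gamma)}\ \ \forall t\}.$$

By (2.1), every $g\in\mathcal B$ lies in $\mathcal G^{\rm ss}_2$ for some $A$. Put

$$\mathcal R(\hat f,\mathcal G)=\sup_{g\in\mathcal G}\sup_{f\in\mathcal F}E_{f*g}\|\hat f-f\|^2_{L_2(\mathbb R)},$$

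$$\kappa_1=\frac{2\beta-1}{2\alpha+2\beta},\qquad \kappa_2=\Big(1-\frac{2\vartheta}\pi\Big)\min\Big\{1,\beta-\frac12\Big\},\qquad \kappa_3=(2\beta-1)\max\Big\{\frac1\gamma,\frac{\gamma+1}{2\gamma}\Big\}.$$

**Theorem 2** *For $n\ge3$, the estimator (3.1) satisfies the following bounds.*

*(a) For every $\eta>0$ there is a $C$ such that*
$$\mathcal R(\hat f_n,\mathcal G^{\rm os}_\alpha)\le C\big((\ln n)^Cn^{-\kappa_1}+n^{-\kappa_2+\eta}\big).$$

*(b) $\mathcal R(\hat f_n,\mathcal G^{\rm ss}_\gamma)\le C(\ln n)^{-\kappa_3}$.*

**Theorem 3** *Let $C_1$ be small enough and $C_2,A$ large enough, depending on $\beta,\vartheta,\alpha,\gamma$. For large $n$, every estimator $\hat f$ satisfies the following bounds, even if the error is restricted to be bell-shaped.*

*(a) $\mathcal R(\hat f,\mathcal G^{\rm os}_\alpha)\ge c\big(n^{-\kappa_1}+(\ln n)^{-2}n^{-\kappa_2}\big)$.*

*(b) $\mathcal R(\hat f,\mathcal G^{\rm ss}_\gamma)\ge c(\ln n)^{-\kappa_3}$.*

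*The bound $cn^{-\kappa_1}$, and the bound (b) when $\gamma\le1$, already hold for one fixed, known error law of the class.*

For supersmooth errors this gives the minimax rate up to constants. For ordinary smooth errors it gives the exponent: the minimax risk is $n^{-\min\{\kappa_1,\kappa_2\}+o(1)}$. Ignorance of the error law lowers this exponent exactly when $\kappa_2<\kappa_1$.

Take $\beta=2$, as in Meister (2004). Under a Laplace error, the estimator attains $n^{-3/8}$ up to a logarithmic factor whenever $\vartheta<5\pi/16$. Under a normal error, the same estimator attains $(\ln n)^{-9/4}$. This does not contradict Meister's lower bound $(\ln n)^{-3/2}$, because his densities may have unbounded support.

Some condition like (F2) is needed for polynomial rates. Let $f$ be a fixed centred density on $[-\frac12,\frac12]$ satisfying (F1). Let $g$ be the Laplace law with scale $1/(4\ln n)$, and let $k$ be $g$ conditioned on $[-\frac12,\frac12]$. Then $f*g$ and $(f*k)*\delta_0$ differ by at most $n^{-2}$ in total variation, whereas $\|f-f*k\|_2^2\ge c(\ln n)^{-4}$.

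## 4 Proofs

We often use the two-constants theorem (Ransford (1995), section 4.3). Suppose that $v$ is holomorphic on a domain, $|v|\le M$ there, and $|v|\le m\le M$ on a boundary set whose harmonic measure at $z$ is at least $\omega$. Then $|v(z)|\le m^\omega M^{1-\omega}$.

Throughout, $L=\ln n$ and $n$ is large.

**Proof of lemma 1:** (a) A holomorphic $p$ with $\operatorname{Re}p\ge0$ on $\mathbb H$ satisfies

$$|p(z)-i\operatorname{Im}p(t)|\le\operatorname{Re}p(t)\,\frac{|z+t|+|z-t|}{|z+t|-|z-t|}\le\operatorname{Re}p(t)\,\frac{(t+|z|)^2}{tx}.$$

Taking $p=\Psi_g(z)/z$ gives (2.1). The case $t=1$ and Cauchy's estimate on discs of radius $x/2$ give (2.2).

(b) The Herglotz representation reads

$$\Psi'(z)=\sigma^2z+id+\int\Big(\frac1{z-is}-\frac{is}{1+s^2}\Big)\mu(ds),\qquad \mu\ge0,\ d\in\mathbb R .$$

The measure $\mu$ has no atom at $0$. Integration gives

$$\Psi(t)=\frac{\sigma^2t^2}2+idt+\int\Big(\ln\Big(1+\frac{it}s\Big)-\frac{ist}{1+s^2}\Big)\mu(ds),$$

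where $\int\ln(1+s^{-2})\,\mu(ds)\le2\operatorname{Re}\Psi(1)<\infty$. This is the defining form of an extended generalized gamma convolution (Bondesson (1992), chapter 7). Such laws are bell-shaped (Kwaśnicki (2020), Corollary 1.2). ■

**Proof of theorem 1:** The entire functions $F=\psi_f$ and $\tilde F=\psi_{\tilde f}$ satisfy $F=\tilde F\exp(\Psi_g-\Psi_{\tilde g})$ on $\mathbb H$. Both are positive on the imaginary axis, and both obey $F(-\bar z)=\overline{F(z)}$. So they have the same zeros in $\mathbb C$, with multiplicities.

Hence $F/\tilde F=e^\Theta$, where $\Theta$ is entire, $\Theta(0)=0$, $\Theta(-\bar z)=\overline{\Theta(z)}$ and $\Theta=\Psi_g-\Psi_{\tilde g}$ on $\mathbb H$. By (2.2), the subharmonic function $|\Theta|^{1/2}$ has mean $O(r)$ on the circle $|z|=r$. Thus $\Theta(z)=O(|z|^2)$, and $\Theta(z)=id_1z+d_2z^2$ with real $d_1,d_2$.

This is the first assertion. Compact supports force $d_2=0$, and equal means force $d_1=0$. ■

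**Proof of lemma 2:** The function $u$ grows at most polynomially and is bounded on the real line by (F1). The Phragmén–Lindelöf principle gives $|u|\le C$, and Cauchy's estimate gives $|u'|\le C/y$. By (F2),

$$u(iy)=(1+y)^\beta\int e^{-y(s-a)}f(s)\,ds\ge c .$$

The two-constants theorem at the point $ir$ completes (a).

Next, $|u(x+iy)|\ge c-C|x|/y$. Applied to $f$ and to its reflection, this gives (b).

Under (F3), $\ln(C/|u|)$ is nonnegative and harmonic on $\{\vartheta<\arg z<\pi-\vartheta\}$, and it is bounded on the imaginary axis. Harnack's inequality and scaling give (c). ■

**Proof of theorem 2:** By Hoeffding's inequality, with probability at least $1-1/n$ the criterion (3.1) is at most $Ln^{-1/2}/4$ at the true pair. Since $\mathcal F$ is bounded in $L_2$, the exceptional event contributes $O(1/n)$ to the risk.

Outside that event, write $(\tilde f,\tilde g)$ for the estimator. By (2.2), the transforms of both convolutions have derivative $O(Ln^2)$ on $[1/n,n]$. Hence

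$$|\psi_f\psi_g-\psi_{\tilde f}\psi_{\tilde g}|\le Ln^{-1/2}\quad\text{on }[1/n,n].\tag{4.1}$$

The rest of the proof is deterministic. Put

$$F=\psi_f,\qquad\tilde F=\psi_{\tilde f},\qquad\Phi=\Psi_g-\Psi_{\tilde g},\qquad D=F-\tilde Fe^\Phi,$$

$$Q=F'/F-\tilde F'/\tilde F,\qquad\Delta=Q-\Phi' .$$

Then $|\Phi(1)|\le2L$, and (4.1) says that $|D|\le Ln^{-1/2}/|\psi_g|$ on $[1/n,n]$. The function

$$W=F\tilde F\Delta=D'\tilde F-D\tilde F'-\Phi'D\tilde F\tag{4.2}$$

is holomorphic on $\mathbb H$.

Fix $\vartheta<\vartheta_1<\vartheta_2<\pi/2$ and $\max\{1,\beta-\frac12\}<\nu<2$. On the unit disc, $|F|,|\tilde F|\ge e^{-1}\cos1$. By lemma 2,

$$Q=i(a-\tilde a)+\frac{u'}u-\frac{\tilde u'}{\tilde u}=i(a-\tilde a)+O(1/|z|),\qquad\vartheta_1\le\arg z\le\pi-\vartheta_1.\tag{4.3}$$

Reflecting all four laws turns each estimate in the upper half-plane into one in the lower half-plane, with $b,\tilde b$ in place of $a,\tilde a$.

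Let $\chi$ be a smooth function of $\arg z$ times a smooth function of $|z|$, with values in $[0,1]$. Choose it equal to $1$ on $\{|z|\ge1,\ |\arg z|\le\vartheta_1\}$ and to $0$ outside $\{|z|\ge\frac12,\ |\arg z|\le\vartheta_2\}$. Its gradient is $O(1/|z|)$ and is supported in

$$Z=\{\tfrac12\le|z|\le1,\ |\arg z|\le\vartheta_2\}\cup\{|z|\ge1,\ \vartheta_1\le|\arg z|\le\vartheta_2\}.$$

Define

$$U=\chi\Phi'+(1-\chi)Q\quad(x\ge0),\qquad U(-\bar z)=-\overline{U(z)} .$$

By (F3), $U$ is smooth on all of $\mathbb C$. Since both densities have mean zero, $U(0)=0$.

**Lemma 3** *Let $R\ge1$ and $\rho\ge2R$. Suppose that*

1. *$U$ differs from a constant by at most $\rho/R^2$ on $|z|=\rho$;*
2. *$|z\Delta(z)|\le(|z|/R)^\nu$ on $Z\cap\{|z|\le\rho\}$;*
3. *$|D(1)|\le R^{-\nu}$.*

*Then $|U(z)|\le C(|z|R^{-2}+|z|^{\nu-1}R^{-\nu})$ for $|z|\le\rho/2$, the function $e^\Phi$ is bounded by $C$ on $[1,R]$, and*

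$$\|f-\tilde f\|_2^2\le C\Big(\int_1^R|D|^2\,dt+R^{1-2\beta}\Big).$$

*Proof.* On $\mathbb H$ we have $\bar\partial U=-\Delta\,\bar\partial\chi$. Hence $|\bar\partial U(\zeta)|\le CR^{-\nu}|\zeta|^{\nu-2}$ for $|\zeta|\le\rho$. Subtracting the Cauchy–Pompeiu formulas at $z$ and at $0$ gives

$$U(z)=\frac1{2\pi i}\oint_{|\zeta|=\rho}\frac{z\,U(\zeta)}{\zeta(\zeta-z)}\,d\zeta-\frac1\pi\iint_{|\zeta|<\rho}\frac{z\,\bar\partial U(\zeta)}{\zeta(\zeta-z)}\,d^2\zeta .$$

The first integral vanishes on constants, so the first term is at most $2|z|/R^2$. The second is at most $CR^{-\nu}|z|^{\nu-1}$ by scaling, since the corresponding integral over $\mathbb C$ converges for $1<\nu<2$.

On $[0,1]$ we have $Q=U+\chi\Delta=O(R^{-\nu})$, so $F/\tilde F=1+O(R^{-\nu})$ there. By assumption 3, also $e^{\Phi(1)}=1+O(R^{-\nu})$. On $[1,R]$ we have $\Phi'=U$, and therefore $|e^{\Phi(t)}-1|\le C(t/R)^\nu$. It follows that

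$$|F(t)-\tilde F(t)|\le|D(t)|+Ct^{-\beta}(t/R)^\nu,\qquad1\le t\le R .$$

For $t>R$ we use (F1). Plancherel's identity and $2\nu>2\beta-1$ finish the proof. □

*Part (a).* Put

$$\xi=1-\frac{2\vartheta_2}\pi,\qquad K_0=5+\alpha+\beta,\qquad\delta(r)=n^{-1/2}(1+r)^{\alpha+\beta},\qquad T=n^{1/(2\alpha+2\beta)}L^{-K}.$$

Here $K\ge3$ is so large that $L^{K_0}\delta(T)^\xi\to0$. In the first quadrant define

$$\Phi_a=\Phi-i(a-\tilde a)z,\qquad v=u-\tilde ue^{\Phi_a}=(1-iz)^\beta e^{-iaz}D .$$

Then $|v(t)|\le CL\delta(t)$ on $[1/n,n]$.

*Step 1: $\Phi$ is nearly linear.* By lemma 2(a), there is a $t_*\in[LT,2LT]$ with $|u(t_*)|\ge c$. Since $v(t_*)\to0$ and $|\tilde u|\le C$, we get $\operatorname{Re}\Phi(t_*)\ge-C$. As $\operatorname{Re}\Psi_g(t_*)\le CL$, the same bound holds for $\tilde g$. By (2.1) and Cauchy's estimate, there is a real $s$ with

$$|\Phi(z)-isz|\le CL\frac{|z|}x,\qquad|\Phi'(z)-is|\le CL\frac{|z|}{x^2}\qquad(|z|\le4LT).\tag{4.4}$$

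Let $\lambda=s-(a-\tilde a)$. Taking $z=1$ shows that $|\lambda|\le CL$. Thus $\rho=\min\{T,L^2/|\lambda|\}$ is at least $1$.

*Step 2: leaving the real axis.* Let $1/(2L)\le r\le L\rho$. On the upper half of the disc $|z-r|\le r/2$, (4.4) gives $|v|\le e^{CL^3}$. At its points with $|z-r|\le3rL^{-3}$, the circular part of the boundary has harmonic measure $O(L^{-3})$. So at these points

$$|v(z)|\le CL\delta(r).\tag{4.5}$$

Consider the holomorphic function

$$V=zu\tilde u\Delta=z(u'\tilde u-u\tilde u'-\Phi_a'u\tilde u)=z(v'\tilde u-v\tilde u'-\Phi_a'v\tilde u).$$

On $\{|z|\le L\rho,\ L^{-3}\le\arg z\le\pi/2-1/L\}$, the functions $zu'$, $z\tilde u'$ and $z\Phi_a'$ are $O(L^3)$. Hence $|V|\le CL^3$ there. On the ray $\arg z=L^{-3}$, for $1/(2L)\le|z|\le L\rho$, (4.5) and Cauchy's estimate give $|V(z)|\le CL^4\delta(|z|)$.

*Step 3: crossing the zeros.* Let $\frac12\le r\le\rho$, and consider the region

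$$r/L\le|z|\le Lr,\qquad L^{-3}\le\arg z\le\pi/2-1/L .$$

In logarithmic coordinates it is a rectangle of length $2\ln L$ and height below $\pi/2$. Seen from $|z|=r$, its short sides have harmonic measure $O(L^{-2})$. Its lower side therefore has harmonic measure at least $\xi-C/L$ when $\arg z\le\vartheta_2$.

Since $n^{-1/2}\le\delta(Lr)\le1$, the two-constants theorem gives $|V|\le CL^4\delta(Lr)^\xi$ at these points. On $Z$ we have $|u\tilde u|\ge c$, so

$$|z\Delta(z)|\le L^{K_0}\delta(|z|)^\xi\tag{4.6}$$

for $z\in Z$ with $|z|\le\rho$ and $\arg z\ge L^{-3}$.

At $z=\rho e^{i\vartheta_1}$, (4.3) and (4.6) give $|z\Phi_a'|\le C$. By (4.4), $|\lambda|\rho\le CL<L^2$. Hence $\rho=T$ and $|\lambda|\le CL/T$. The same conclusions hold in the lower half-plane.

The remaining points of $Z$ have $|z|\le1$ and $|\arg z|<L^{-3}$. Near them, (4.5) and its reflection bound $D$ by $CLn^{-1/2}$ on a full disc. Then (4.2) and Cauchy's estimate give (4.6) again. So (4.6) holds on all of $Z\cap\{|z|\le T\}$.

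*Step 4: conclusion.* By (4.3), (4.4) and step 3, $U=is+O(L/T)$ on $|z|=T$. Apply lemma 3 with

$$\rho=T,\qquad R=L^{-K_0-1}\min\{T,\ n^{\xi/(2\nu)}\}.$$

Assumptions 1 and 3 are immediate. For assumption 2, the ratio $L^{K_0}\delta(r)^\xi/(r/R)^\nu$ is comparable to a multiple of a power of $r$. It tends to zero both at $r=\frac12$ and at $r=T$, and hence uniformly in between.

Moreover, $\int_1^R|D|^2\le CL^2R^{2\alpha+1}/n\le CL^2R^{1-2\beta}$. Therefore

$$\|f-\tilde f\|_2^2\le L^C\big(n^{-\kappa_1}+n^{-\xi(2\beta-1)/(2\nu)}\big).$$

The last exponent tends to $\kappa_2$ as $\vartheta_2\downarrow\vartheta$ and $\nu\downarrow\max\{1,\beta-\frac12\}$. This proves (a).

*Part (b).* Now put $T=(L/(8A))^{1/\gamma}$.

*Step 1: a bound for $\Delta$.* On $[1/L,T]$ we have $|D|\le CLn^{-3/8}$ and $|e^\Phi|\le Cn^{1/8}$. By (2.2), $|D''|\le L^Cn^{1/8}$ there. Taylor's formula with increment $n^{-1/4}$ gives $|D'|\le L^Cn^{-1/8}$. So $|W|\le n^{-1/9}$ on this interval.

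On the quadrant $\{x\ge1/L,\ y\ge0\}$, the function $We^{-i(a+\tilde a)z}(1+z)^{-3}$ is bounded by $CL^3$. This follows from $W=F'\tilde F-F\tilde F'-\Phi'F\tilde F$ and (2.2).

Let $\omega(z)$ be the harmonic measure of $[1/L,T]$ in this quadrant, and write $z-1/L=re^{i\theta}$. Squaring maps the quadrant onto a half-plane, and the Poisson formula gives

$$\omega(z)\ge c\,\frac{T^2\sin2\theta}{r^2+T^2},\qquad\text{and}\qquad\omega(z)\ge\tfrac14\ \text{ if }r\le2,\ \theta\le\tfrac\pi4 .$$

By lemma 2(c), at points of the quadrant with $|z|\le TL$ and either $|z|\le1$ or $\arg z\ge\vartheta_1$,

$$|\Delta(z)|\le L^Cn^{-\omega(z)/9}.\tag{4.7}$$

Together with its reflection, this yields $|\Delta|\le\exp(-L^{1/6})$ on $Z\cap\{|z|\le2TL^{2/5}\}$.

*Step 2: applying lemma 3.* Consider $z^2\Phi''$ on the region

$$\tfrac34\le|z|\le TL^{2/5},\qquad|\arg z|\le(\vartheta_1+\vartheta_2)/2 .$$

On the inner arc and the two straight sides it is bounded by $C$. This follows from $\Phi'=Q-\Delta$, (4.3) and Cauchy's estimate. On the outer arc it is at most $L^C$.

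Put $\rho=TL^{1/3}$. Seen from $|z|=\rho$, the outer arc has harmonic measure $O(L^{-1/15})$. So $|\Phi''|\le C\rho^{-2}$ on the part of this circle inside the region. Integrating along that arc, and using (4.3) on the rest of the circle, we obtain

$$U=i(a-\tilde a)+O(1/\rho)\qquad(|z|=\rho).$$

Thus lemma 3 applies to every $R$ with $1\le R=O(TL^{1/4})$. For $\gamma\le1$, the choice $R=T$ proves (b).

*Step 3: the case $\gamma>1$.* Take $R=c_1\sqrt{LT}$ with a small constant $c_1$. Then $R/T\to\infty$ and $R=O(TL^{1/4})$. Let $S$ be the half-disc $\{x\ge T/2,\ |z-T/2|\le2R\}$.

The derivative $\Phi'$ is bounded on $S$. Where $|\arg z|\le\vartheta_1$, it equals $U$. Elsewhere it equals $Q-\Delta$, and (4.7) applies with $\omega\ge c(T/R)^3\ge cL^{-3/4}$. Since $e^{\Phi(T)}$ is bounded, $|D|\le e^{CR}$ on $S$, with $C$ independent of $c_1$.

On the slit $[T/2,T]$ we have $|D|\le n^{-1/4}$. In the slit half-plane $\{x>T/2\}$, the slit has harmonic measure

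$$\frac2\pi\operatorname{Re}\arcsin\frac{T}{2z-T}.$$

This is at most $T/(4R)$ on the arc of $S$ and at least $T/(\pi R)$ on $[T,R]$. So in $S$ the slit has harmonic measure at least $T/(16R)$ at the points of $[T,R]$. For small $c_1$ we conclude that

$$\ln|D(t)|\le CR-\frac{LT}{64R}\le-R,\qquad T\le t\le R .$$

Lemma 3 now gives $\|f-\tilde f\|_2^2\le CR^{1-2\beta}\le CL^{-\kappa_3}$. ■

**Proof of theorem 3:** We use the two-point method and Assouad's lemma (Tsybakov (2009), chapter 2). Both apply when the observation densities to be compared are at $\chi^2$-distance $O(1/n)$.

*The errors.* In (a), let $\Psi_0(z)=\alpha\ln(1+z)$. In (b), let $\Psi_0(z)=\ln(1+z)+(1+z)^\gamma-1$ and put $\alpha=1$. In both cases $\operatorname{Re}\Psi_0'\ge\alpha|1+z|^{-2}$.

Let $P$ be holomorphic on $\mathbb H$ with $|P|\le\min\{1,\alpha\}$. By lemma 1(b),

$$\Psi_0(z)-\int_0^z\frac{P(\zeta)}{(1+\zeta)^2}\,d\zeta$$

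is the exponent of a bell-shaped law $g_P$. For large $A$, this law and its translates by at most $1$ lie in the error class. We write $g_0$ for the case $P=0$.

The law with transform $(1+|t|)^{-\alpha}$ is a scale mixture of Cauchy laws. Hence $h=f*g_0$ satisfies $h(s)\ge c/(1+s^2)$ for every density $f$ on $[-1,1]$. By Plancherel's identity,

$$\chi^2(\tilde h,h)\le C\int_0^\infty\big(|\psi_h-\psi_{\tilde h}|^2+|\psi_h'-\psi_{\tilde h}'|^2\big)\,dt.\tag{4.8}$$

Let $f_1,f_2$ be densities on $[-1,1]$ with bounded $L_2$-norms. Suppose that, on an interval $(0,T)$,

$$\psi_{f_2}=\psi_{f_1}e^q,\qquad q(0)=0,\qquad|P(t)-(1+t)^2q'(t)|\le Cn^{-1/2}.\tag{4.9}$$

On this interval, the transforms of $f_1*g_P$ and $f_2*g_0$ then differ by a factor $1+O(n^{-1/2})$ whose derivative is $O(n^{-1/2})$. So $(0,T)$ contributes $O(1/n)$ to (4.8).

*The densities.* Let $f_0(s)$ be proportional to $(1-4s^2)^{\beta-1}$ on $[-\frac12,\frac12]$. Its transform $F_0$ is a multiple of $z^{1/2-\beta}J_{\beta-1/2}(z/2)$. It has only real simple zeros $\pm j_k$, and

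$$F_0(z)=c\,z^{-\beta}\Big(\cos\frac{z-\pi\beta}2+O\big(e^{|y|/2}/|z|\big)\Big),\qquad x\ge0$$

(Watson (1944), chapters 7 and 15). Consequently $|F_0'(j_k)|\ge cj_k^{-\beta}$. Also

$$|F_0(z)|\ge c(1+|z|)^{-\beta}e^{|y|/2}\tag{4.10}$$

outside the sectors $|\arg(\pm z)|<\vartheta$, and on large circles with radius in $\pi\beta+2\pi\mathbb N$.

The function $F_0(z)/(z^2-j_k^2)$ is the transform of the even function

$$\phi_k(s)=-j_k^{-1}\int_{-\infty}^s\sin\big(j_k(s-r)\big)f_0(r)\,dr .$$

Since $f_0$ is nondecreasing on the negative half-line, $|\phi_k|\le f_0$. The maximum principle near $\pm j_k$ gives $|\psi_{\phi_k}(t)|\le C(1+|t|)^{-\beta}$, uniformly in $k$.

For a small constant $c_0$, we have $f_0+p\in\mathcal F$ whenever $p$ is real and even, and

$$\int p=0,\qquad|p|\le f_0/2,\qquad|\psi_p(t)|\le c_0(1+|t|)^{-\beta}\quad(t\in\mathbb R).\tag{4.11}$$

Indeed, (F1) and (F2) are clear. The Phragmén–Lindelöf principle gives $|\psi_p(z)|\le Cc_0(1+|z|)^{-\beta}e^{|y|/2}$, so (F3) follows from (4.10).

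*(i) The bound $n^{-\kappa_1}$.* Let $\phi$ be the convolution of the uniform density on $[-\frac18,\frac18]$ with a smooth even density supported in that interval. Put $m=\lceil n^{1/(2\alpha+2\beta)}\rceil$ and

$$p_\sigma(s)=c\,m^{-\beta}\phi(s)\sum_{k=m}^{2m-1}\sigma_k\cos(8\pi ks),\qquad\sigma_k\in\{0,1\}.$$

The transform $\psi_\phi$ decays rapidly and vanishes at each $8\pi k$. Since $\beta\ge1$, (4.11) holds for small $c$.

On $[-\frac18,\frac18]$ the cosines are orthogonal and $\phi$ is bounded below. So the squared distance of two perturbations is at least $c'm^{-2\beta}$ times their Hamming distance. With the known error $g_0$, (4.8) bounds the $\chi^2$-distance of neighbours by $Cm^{-2\alpha-2\beta}\le C/n$. Assouad's lemma gives a lower bound of order $m^{1-2\beta}$, that is, $n^{-\kappa_1}$.

*(ii) The bound $L^{-2}n^{-\kappa_2}$.* We move one zero and compensate in the error law. Put

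$$j=j_1,\qquad d=j\tan\vartheta,\qquad\tau=c_2L^{-1}n^{-1/2+\vartheta/\pi},$$

with $c_2$ small. Let $f_1,f_2$ be the densities proportional to $e^{ds}f_0(s)$ and $e^{ds}(f_0-\tau\phi_1)(s)$. Then

$$\frac{\psi_{f_2}(z)}{\psi_{f_1}(z)}=\text{const}\cdot\Big(1-\frac\tau{(z-id)^2-j^2}\Big)=:e^{q(z)}.$$

The zeros of $\psi_{f_1}$ in $\mathbb H$ are $j_k+id$. For $\psi_{f_2}$, the zero $z_1=j+id$ is replaced by $z_2=\sqrt{j^2+\tau}+id$. So the centred translates $\bar f_1,\bar f_2$ lie in $\mathcal F$.

On the real line, $q=\tau q_0+O(\tau^2)$, and likewise for the derivatives, where

$$q_0(t)=-\frac1{(t-id)^2-j^2}-\frac1{d^2+j^2}.$$

Since $\operatorname{Re}q_0\not\equiv0$, comparing the moduli of the transforms gives $\|\bar f_1-\bar f_2\|_2^2\ge c\tau^2$. Since $q_0'(0)\ne0$, the supports of $\bar f_1$ and $\bar f_2$ are displaced by at least $c\tau$. By (F2) and the Cauchy–Schwarz inequality, the squared distance is also at least $c\tau^{2\beta-1}$. Altogether it is at least $cL^{-2}n^{-\kappa_2}$.

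Define

$$N(z,\zeta)=\frac{(1+\zeta)^2}{z-\zeta}\Big(\frac z\zeta\Big)^{-iL/\pi},\qquad P(z)=(1+z)^2q'(z)-N(z,z_2)+N(z,z_1).$$

The poles at $z_1$ and $z_2$ cancel, so $P$ is holomorphic on $\mathbb H$. For $z\in\mathbb H$ with $|z-z_1|\ge\min\{j,d\}/2$, we have $|(1+z)^2q'(z)|\le C\tau$. Differentiation in $\zeta$ gives, for the same $z$,

$$|N(z,z_2)-N(z,z_1)|\le C\tau L\,n^{(\arg z-\vartheta)/\pi}=Cc_2\,n^{\arg z/\pi-1/2}.$$

For small $c_2$, the maximum principle yields $|P|\le\min\{1,\alpha\}$ on $\mathbb H$. Moreover, (4.9) holds with $T=\infty$. So $f_1*g_P$ and $f_2*g_0$ are at $\chi^2$-distance $O(1/n)$. They are convolutions of $\bar f_1$ and $\bar f_2$ with admissible translates of these errors. This completes (a).

*(iii) Part (b).* Put $T=(2L)^{1/\gamma}$ and $m=K\max\{T,\sqrt{LT}\}$, where $K$ is a large constant. Then $m^{1-2\beta}$ has the order $L^{-\kappa_3}$.

Let $w\neq0$ be a real even Schwartz function whose transform is supported in $\{2\le|t|\le3\}$. Let $\phi$ now be a smooth even cut-off, equal to $1$ on $[-\frac18,\frac18]$ and supported in $[-\frac14,\frac14]$. Put

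$$p_0(s)=c\,m^{1-\beta}\,w(ms)\,e^{-ms^2}\phi(s).$$

As $m\to\infty$, the function $w(s)e^{-s^2/m}\phi(s/m)$ converges to $w$ in the Schwartz space. So $\|p_0\|_2^2$ has the order $m^{1-2\beta}$. For small $c$, the function $2p_0$ satisfies both inequalities in (4.11).

For $|z|\le m/16$ we have $|\psi_{p_0}(z)|\le Ce^{-m/128}$. Indeed, without the factor $\phi$, the transform is a superposition of the functions $e^{-(z-t)^2/(4m)}$ with $2m\le|t|\le3m$, and is $O(e^{-m/4})$. The factor $\phi$ changes it by at most $C\int_{|s|\ge1/8}e^{-ms^2+m|s|/16}\,ds$.

Choose $\rho\in[m/32,m/16]$ with $\rho\in\pi\beta+2\pi\mathbb N$, and set

$$p=p_0-\sum_{j_k<\rho}\frac{2j_k\psi_{p_0}(j_k)}{F_0'(j_k)}\,\phi_k-c_*f_0,$$

where $c_*$ makes $\int p=0$. There are $O(m)$ correction terms, each with a coefficient $O(e^{-cm})$. So $f_0+p\in\mathcal F$ and $\|p\|_2^2\ge cm^{1-2\beta}$.

By construction, $\psi_p/F_0$ has no poles in $|z|\le\rho$. By (4.10) and the maximum principle, it is $O(e^{-cm})$ there. Put $q=\ln(1+\psi_p/F_0)$, $r=\rho/2$ and $P_0=(1+z)^2q'$. Then $|P_0|\le e^{-cm}$ on $|z|\le r$, with $c$ independent of $K$.

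If $\gamma\le1$, then $m\ge KL$. For large $K$, (4.9) therefore holds for $f_1=f_0$ and $f_2=f_0+p$ with $P=0$. Both hypotheses then have the error $g_0$.

If $\gamma>1$, put $M=LT$ and

$$P(z)=\frac1{2\pi i}\oint_{|\zeta|=r}P_0(\zeta)\,\frac{1-e^{M/\zeta-M/z}}{\zeta-z}\,d\zeta .$$

The singularity at $\zeta=z$ is removable, so $P$ is holomorphic on $\mathbb H$. By Cauchy's formula for $|z|\le r/2$, and by $|1-e^\omega|\le|\omega|e^{|\omega|}$ for $|z|\ge r/2$,

$$|P(z)-P_0(z)|\le2e^{-cm+M/r}\,|e^{-M/z}|\quad(|z|\le r/2),\qquad|P(z)|\le\frac{2M}r\,e^{-cm+3M/r}\quad(|z|\ge r/2).$$

We have $M/r\le64m/K^2$. For large $K$ it follows that $|P|\le1$ on $\mathbb H$, and that $|P-P_0|\le e^{-M/T}=1/n$ on $(0,T)$. So (4.9) holds in this case too.

For $t\ge T$, the transforms of both observation densities and their derivatives are $O((1+t)e^{-t^\gamma})$. This range contributes $o(1/n)$ to (4.8). The two-point method, applied to $f_0*g_P$ and $(f_0+p)*g_0$, gives (b). ■
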